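# A Short Proof of a Corrected Bound on Activation Movements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of Koiran and Shawe-Taylor [4, Theorem 3.1] bounds the error of the gradient approximation in a sigmoid network when the movements of the activations are constrained and those of the weights are not. The statement is false as printed, so it cannot be proved at full strength: it fails for a network with two hidden units. We identify a missing term and give a short proof of the corrected bound, with the original constraints and constants, for every feedforward architecture. The proof is a single Taylor expansion in one variable. When no updated node lies downstream of another, the extra term vanishes and the original inequality is recovered, with an amended range for its intermediate point. Examples show that both the restriction and the amendment are necessary.

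## 1 Introduction

A gradient method can only take steps over which the tangent approximation to the error remains accurate. The linear programming algorithm of Shawe-Taylor and Cohen [7] secures this by keeping every weight change small. Koiran and Shawe-Taylor [4] proposed constraining the net inputs of the neurons instead. Their main theorem asserts that constraints of size $\epsilon$ give an approximation error of order $\epsilon^2$, however far the weights move.

Their argument expands the error as an infinite series in the weights, converts this term by term to a series in the net inputs, resums it, and changes variables again to the outputs. It ends with an inequality for the sigmoid which is stated without proof. The first conversion loses the interaction between updates in different layers. We know of no later proof or correction.

Our approach is to regard the old network as the *new* network with a small offset added to the output of each node. The constraints control exactly these offsets, so it is enough to let the offsets shrink to zero. No infinite series and no Hessian in the weights are needed. The results are as follows.

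1. The printed theorem fails, and no change of constants repairs it.
2. For every architecture, the bound holds once an explicit correction is included and the derivatives are taken in the updated network.
3. If the updated nodes form an antichain, for example a single layer, there is no correction and the derivatives are those of the old network. The bound is then independent of the size of the update, as intended in [4]. No other set of nodes has this property.

The constraints, the form of the bound, the use of a Lagrange remainder and the statement of the sigmoid inequality come from [4]. The closest later work we know is that of Li, Chen, Tai and E [5, Section 3.2] and Li and Hao [6, Theorem 2]. They also measure an update by its effect at the old activations, and their estimates, proved under Lipschitz assumptions, include a term for the disturbance of the backward pass. Our correction plays the same role. Treating one computation as an exact run of a perturbed one is the idea of backward error analysis [9]. Pairing the old trajectory with the sensitivities of the new system is familiar from the performance difference lemma [3]. Differential inequalities for the logistic function, related to the one below, are used by Bach [1]. Our proofs use none of these results.

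Section 2 fixes notation. Section 3 gives the counterexample, the corrected theorem, the single layer case and the sharpness examples. The whole proof of the corrected theorem is in Section 3.2.

## 2 Definitions

A network is a directed acyclic graph with one output node, which can be reached from every node. Nodes without predecessors hold the inputs. Each remaining node $i$ is *computational*, with net input and output

$$u_i=\sum_j w_{ij}o_j,\qquad o_i=f(u_i),\qquad\text{where } f(x)=1/(1+e^{-x}).$$

Recall that $f'=f(1-f)\le 1/4$ and $f''=f'(1-2f)$. We write $E^p(w)$ for the squared error on sample $p$, and $E=\sum_pE^p$. The index $p$ is dropped when the sample is fixed.

Let $\delta w$ be an update which changes only weights entering a set $U$ of computational nodes, possibly all of them. Put

$$a_i=\sum_j\delta w_{ij}o_j,\qquad \gamma_i=\sqrt{(o_i+\epsilon/4)(1-o_i+\epsilon/4)}.$$

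The update is *admissible* if it satisfies the constraints of [4], namely

$$\gamma_i|a_i|\le\epsilon\quad\text{for every computational node and every sample.}\tag{1}$$

The quantity to be bounded is

$$R=E(w+\delta w)-E(w)-\operatorname{grad}E(w)\cdot\delta w .$$

As in backpropagation [8], a derivative with respect to the output of a node is found by perturbing that output and letting later nodes respond. To make this precise, take weights $v$ and *offsets* $c=(c_i)$, let the computational nodes produce

$$z_i=f\Big(\sum_jv_{ij}z_j\Big)+c_i,\tag{2}$$

and call the resulting error $E^p(v,c)$. For fixed $v$, equation (2) shows that each output vector $z$ arises from exactly one $c$. At that $c$ we set

$$\frac{\partial E^p_v}{\partial o_i}(z)=\frac{\partial E^p(v,c)}{\partial c_i},\qquad 
\frac{\partial^2E^p_v}{\partial o_i\partial o_k}(z)=\frac{\partial^2E^p(v,c)}{\partial c_i\partial c_k}.$$

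In this notation the chain rule gives the usual backpropagation formula

$$\operatorname{grad}E^p(w)\cdot\delta w=\sum_{i\in U}\frac{\partial E^p_w}{\partial o_i}(o)\,f'(u_i)\,a_i.\tag{3}$$

Finally, given an output vector $o'$ for each sample, let

$$B_v(o')=\frac{\epsilon^2}{8}\sum_p\left(\sum_{i,k\in U}\left|\frac{\partial^2E^p_v}{\partial o_i\partial o_k}(o')\right|+4\sum_{i\in U}\left|\frac{\partial E^p_v}{\partial o_i}(o')\right|\right).$$

## 3 Bounding the error of the gradient estimate

### 3.1 The published bound

Theorem 3.1 of [4] takes $U$ to be the set of all computational nodes. It asserts that every admissible update satisfies

$$|R|\le B_w(o')\quad\text{for some }o'\text{ with }|o'_i-o_i|<\epsilon/4.\tag{4}$$

Consider a network with one input, two hidden nodes and an output node, with all weights zero. Take one sample, with input $1$ and target $0$, and let $0<\epsilon\le1$. Change the weights into the hidden nodes to $\epsilon$ and $-\epsilon$, and the weights out of them to $1$ and $-1$ respectively.

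All three old outputs equal $1/2$, so $a=(\epsilon,-\epsilon,0)$ and $\gamma_i=1/2+\epsilon/4<1$. The update is therefore admissible. The sum (3) is zero, since the old output weights vanish and $a_i=0$ at the output node. The new net input of that node is $f(\epsilon)-f(-\epsilon)=\tanh(\epsilon/2)$, so

$$R=f(\tanh(\epsilon/2))^2-\frac14=\frac\epsilon8+O(\epsilon^2).$$

The weights and outputs stay in a bounded set, so the derivatives in (4) are bounded and its right side is $O(\epsilon^2)$. Thus (4) is false for small $\epsilon$. It remains false if the constants are enlarged, or if the derivatives are taken at any weights between $w$ and $w+\delta w$. With new output weights $\pm M$ the update is still admissible, and $R\to3/4$ as $M\to\infty$ for each fixed $\epsilon$.

The faulty step in [4] is the formula for $\partial^2E/\partial w_{ij}\partial w_{i'j'}$. It omits the term $(\partial E/\partial u_{i'})(\partial o_{j'}/\partial w_{ij})$, which is present in the exact Hessian [2].

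### 3.2 The new bound

Write $v=w+\delta w$ and define the correction

$$C=\sum_p\sum_{i\in U}\left(\frac{\partial E^p_v}{\partial o_i}(o^p)-\frac{\partial E^p_w}{\partial o_i}(o^p)\right)f'(u^p_i)\,a^p_i .$$

By (3), adding $C$ to the gradient estimate amounts to running the backward pass through the new weights while keeping the old outputs. In the example above, with output weights $\pm1$, we have $C=\epsilon/8$.

**Theorem 3.1** *For every network and every admissible update,*

$$|R-C|\le B_v(o'),$$

*where, for each sample, $o'$ is obtained from $o$ in the network with weights $v$ by changing the offset of each node of $U$ by less than $\epsilon/2$.*

**Proof.** By the triangle inequality it suffices to treat one sample. For $0\le t\le1$ let

$$c_i(t)=f(u_i+ta_i)-f(u_i+a_i),\qquad g(t)=E(v,c(t)).$$

These offsets vanish outside $U$. Since $\sum_jv_{ij}o_j=u_i+a_i$, the old outputs $o$ solve (2) with offsets $c(0)$. Also $c(1)=0$. Hence

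$$g(0)=E(w),\qquad g(1)=E(v),\qquad g'(0)=\operatorname{grad}E(w)\cdot\delta w+C .$$

By Taylor's theorem there is $\theta\in(0,1)$ such that

$$R-C=\frac{g''(\theta)}2=\frac12\sum_{i,k\in U}\frac{\partial^2E_v}{\partial o_i\partial o_k}(o')\,c_i'(\theta)c_k'(\theta)+\frac12\sum_{i\in U}\frac{\partial E_v}{\partial o_i}(o')\,c_i''(\theta),$$

where $o'$ is the output vector for the offsets $c(\theta)$. Both assertions of the theorem therefore follow from

$$|c_i'(t)|\le\epsilon/2,\qquad|c_i''(t)|\le\epsilon^2\qquad(0\le t\le 1).\tag{5}$$

To prove (5), note that $\sqrt{f'}$ has slope at most $1/8$ in absolute value, because the square of its derivative is $f'(1-4f')/4\le1/64$. Now $f'(u_i)\le\gamma_i^2-\epsilon/4$ by the definition of $\gamma_i$, and $|a_i|\le\epsilon/\gamma_i$ by (1). Thus

$$\sqrt{f'(u_i+ta_i)}\le\sqrt{\gamma_i^2-\epsilon/4}+\frac{\epsilon}{8\gamma_i}\le\gamma_i,$$

the last step by concavity of the square root. Since also $\sqrt{f'}\le1/2$ and $|f''|\le f'$, we obtain $|c_i'|\le\gamma_i|a_i|/2\le\epsilon/2$ and $|c_i''|\le\gamma_i^2a_i^2\le\epsilon^2$. $\square$

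### 3.3 The case of a single layer

In Theorem 3.1 the correction and the derivatives depend on the new weights. This dependence disappears if $U$ is an *antichain*, that is, if no directed path joins two distinct nodes of $U$. Any one layer of a layered network is an antichain, whatever the depth of the network.

**Corollary 1** *If $U$ is an antichain, every admissible update satisfies*

$$|R|\le B_w(o'),$$

*where $|o'_i-o_i|<\epsilon/2$ for $i\in U$, and the other entries of $o'$ are obtained by forward propagation.*

**Proof.** Consider offsets which vanish outside $U$. No ancestor of a node $i\in U$ lies in $U$, so these ancestors keep their old outputs. Hence $z_i=f(u_i)+c_i$ under the weights $w$, and $z_i=f(u_i+a_i)+c_i$ under the weights $v$. In both networks, varying $c_i$ is therefore the same as varying $z_i$.

The nodes outside $U$ have the same incoming weights in the two networks, so the error is the same function of $(z_i)_{i\in U}$ in both. It follows that $C=0$ and $B_v(o')=B_w(o')$, and Theorem 3.1 gives the result. $\square$

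Taking the supremum over these $o'$ gives a bound which does not involve $\delta w$.

### 3.4 Sharpness analysis

Corollary 1 falls short of (4) in the range of $o'$ and in the hypothesis on $U$. We show that neither can be restored, even if the sums in $B_w$ are extended to all computational nodes. Each example has one sample, with input $1$ and target $0$.

*The radius $\epsilon/2$ cannot be replaced by $\rho\epsilon$ for any $\rho<1/2$.* Let $U$ consist of one hidden node, numbered $1$, with incoming weight $0$. Take $a_1=\epsilon/\gamma_1$. The output of this node moves from $1/2$ to $1/2+\epsilon/2+O(\epsilon^2)$. For small $\epsilon$ we may thus fix $b$ strictly between $1/2+\rho\epsilon$ and the new output. Give the output node, numbered $2$, the net input $M(z_1-b)$, using an edge from the input for the constant term.

As $M\to\infty$, the old error and its gradient tend to $0$ and the new error tends to $1$, so $R\to1$. On the region $|o'_1-1/2|\le\rho\epsilon$, $|o'_2|\le1$, every derivative involving node $1$ tends to $0$ uniformly. Node $2$ alone contributes $\epsilon^2(2+8|o'_2|)/8\le5\epsilon^2/4$. So the bound fails throughout this region.

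*The condition $|o'_i-o_i|<\epsilon/2$ cannot be imposed downstream of $U$.* Insert between nodes $1$ and $2$ a node with net input $8(z_1-1/2)$. Its output moves from $1/2$ to $1/2+\epsilon+O(\epsilon^2)$. Place $b$ between $1/2+\epsilon/2$ and this value, and repeat the argument with the inserted node feeding node $2$.

*In any architecture, the inequality fails for some update if $U$ is not an antichain.* Suppose that $j,k\in U$ and that $k$ is downstream of $j$. Choose a path from an input through $j$ and $k$ to the output, and let $m$ be the node before $k$ on it. Give the edge $(m,k)$ weight $0$, the path edge into $m$ weight $-L$, and the other path edges weight $1$. All remaining weights are $0$.

Put $\delta w_{km}=\epsilon/o_m$, so that $a_k=\epsilon$. Change the path weight into $j$ so that $a_j=\sqrt\epsilon$ if $m=j$, and $a_j=-\epsilon$ otherwise. For $\epsilon\le1$ and large $L$ this update is admissible, since every $\gamma_i\le1$ and $\gamma_m^2\to(\epsilon/4)(1+\epsilon/4)<\epsilon$.

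Let $r$ be the ratio of the new output of $m$ to the old one, and let $L\to\infty$. If $m=j$, then $r\to e^{\sqrt\epsilon}$. Otherwise the output feeding $m$ falls by an amount independent of $L$, so $r\to\infty$. In either case we can fix $L$ with $r\ge1+\sqrt\epsilon$.

The error is a smooth function $h$ of the net input of $k$. This function has $h'>0$ and does not depend on $L$ or $\epsilon$. Node $j$ contributes nothing to (3), because $w_{km}=0$. Hence

$$R=h(r\epsilon)-h(0)-h'(0)\epsilon\ \ge\ h'(0)\epsilon^{3/2}-O(\epsilon^2).$$

The function $c\mapsto E(w,c)$ involves neither $L$ nor $\epsilon$, again because $w_{km}=0$. So $B_w(o')=O(\epsilon^2)$ for bounded $o'$, and the inequality fails for small $\epsilon$.

## 4 Conclusions

The constraints of [4] measure the offsets that make the new network reproduce the old outputs. This observation yields the bound, with its original constants, from one Taylor expansion. It also shows what the constraints leave uncontrolled, namely the change in the backward pass.

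For the learning algorithm, Corollary 1 suggests solving one linear programme per layer, starting at the output. Updating a later layer does not alter the constraints (1) of an earlier one, so only the gradient needs to be recomputed between steps. Each step then has a guarantee independent of its own size. By Section 3.1, no guarantee of order $\epsilon^2$ is available for the uncorrected gradient estimate when all layers move together.
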